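# Scheduling a Cascade Adaptively: Tight Worst-Case Bounds in Terms of Network Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner offers an idea to $n$ areas, one at a time. An area follows the majority of its decided neighbors if the lead of that majority reaches its threshold. Otherwise it follows an independent private preference. If each area privately favors the idea with probability $p<\frac12$, a schedule fixed in advance yields at most $np$ adopters in expectation. Hajiaghayi, Mahini, and Sawant proved this for the complete graph, and Martin, Schoenebeck, and Wellman proved it for all graphs.

We determine what the bound becomes when the planner may react to earlier decisions. Suppose that the network has minimum rank at most $k$, all thresholds are at least $c$, and all private probabilities are at most $p<\frac12$. Let $\beta=\Pr(\mathrm{Bin}(k+c-1,\frac{p}{1-p})\ge c)$. We prove that every adaptive strategy yields at most $(p+(1-p)\beta)n$ adopters in expectation. For fixed $p,k,c$, some such society attains this bound up to $O(\log n)$. The bound never exceeds $(k+1)np$, and it equals $2np$ for the complete graph with unrestricted thresholds.

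If the independence number $\alpha$ and the largest threshold $C$ also satisfy $\alpha(C+\log n)=o(n)$, the bound drops to $(\beta+o(1))n$, which is again tight. This is below $np$ when $c\ge2$ and $p$ is small in terms of $k$ and $c$. Finally, for the complete graph with a common $p$, we find the exact asymptotic constant for each fixed number $K\ge2$ of distinct thresholds.

## 1 Introduction

An organization that introduces a product region by region can watch the first reactions before choosing where to go next. After a success it can approach regions that are easily impressed. After a failure it can turn to regions that ignore the news or have not heard it. We ask how much this freedom can do for an idea that most people do not like.

We use the model of Arthur [2], in the network form of Chierichetti, Kleinberg, and Panconesi [3] and with the heterogeneous areas of Hajiaghayi, Mahini, and Sawant [6]. A society is a graph on $n$ areas. Area $v$ has a *threshold* $c_v$ and an *initial acceptance probability* $p_v$. When its turn comes, $v$ compares the numbers of its neighbors that have accepted and rejected. If one side leads by at least $c_v$, then $v$ joins that side. Otherwise $v$ accepts with probability $p_v$. We call $v$ *persuaded* if it accepts because its threshold is reached. The case of the complete graph is the *full propagation setting*.

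The planner's *spreading strategy* determines the order of the areas. It is *non-adaptive* if the order is fixed in advance, and *adaptive* if each choice may depend on the decisions made so far. Adaptive strategies include the non-adaptive ones. The planner wants to maximize the expected number of adopters.

### 1.1 Related Work

Suppose that all $p_v$ equal $p<\frac12$. Chierichetti et al. [3] showed that, with a common threshold, non-adaptive strategies obtain at most $n/2$ adopters in expectation. Hajiaghayi et al. [6, Theorem 1] proved the bound $np$ for the full propagation setting with arbitrary thresholds. That theorem is our starting point. Independently, Martin, Schoenebeck, and Wellman [8, Theorem 7.6] proved the bound $np$ on every graph, using an inequality for monotone Boolean functions from [9]. They note that their proof allows different thresholds.

All of these theorems concern non-adaptive strategies. One sentence in Section 1.1 of [6] states the bound $np$ for adaptive strategies, but that version fails already for three areas (Appendix A). On suitable graphs, adaptive strategies win all but a constant number of areas in expectation [3]. A useful adaptive bound must therefore depend on the graph.

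The closest adaptive results that we know concern particular graphs. Martin et al. observe that a large star with threshold $1$ has adoption rate $p/(1-p)$ in the limit. They also bound adoption on their "cloud graph" by the probability that one of two biased random walks ever becomes positive [8, Lemma 6.6]. We use the same idea of waiting for the first favorable lead. The difficulty in a general graph is that there are $n$ overlapping walks, whose correlations the planner controls.

Our graph parameter is a version of minimum rank; see the survey [4]. Our proof uses spaces of polynomials with bounded degrees in given directions. These spaces and their Hilbert series were studied by Ardila and Postnikov [1]; see also Holtz and Ron [7]. When every decision is a rejection, our space is the one in [1, Proposition 4.5(1)]. The dimension count in Lemma 1 is an elementary form of the base-point-free pencil trick from algebraic geometry. Our contribution is to update the space after both kinds of decision, so that its Hilbert series becomes a submartingale. No result from this algebraic literature is needed below.

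### 1.2 Our Results

The *rank* $\operatorname{rk}(G)$ of a graph $G=(V,E)$ is the least rank of a $V\times V$ matrix $M$, over any field, such that
$$M_{uv}\ne0\iff uv\in E\qquad\text{for all }u\ne v.$$
The diagonal is unrestricted, and $M$ need not be symmetric. A complete graph has rank at most $1$. The rank is at most $d+1$ if each area fails to hear from at most $d$ others. It is at most $k$ if there are $k$ media channels and two areas are adjacent exactly when they share a channel. Appendix A verifies these examples.

Throughout the paper, $0<p<\frac12$, the numbers $k$ and $c$ are positive integers, and
$$q=1-p,\qquad r=\frac pq,\qquad \beta=\Pr\big(\mathrm{Bin}(k+c-1,\,r)\ge c\big).$$
Our main theorem allows adaptive strategies, arbitrary graphs, and unequal initial acceptance probabilities.

**Theorem 1.** *Suppose that $\operatorname{rk}(G)\le k$, and that $c_v\ge c$ and $p_v\le p$ for all $v$. Under every adaptive spreading strategy, the probability that some area is persuaded is at most $\beta$, and each area accepts with probability at most $p+q\beta$. Hence the expected number of adopters is at most $(p+q\beta)n$.*

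Taking $c=1$ puts no restriction on the thresholds and gives
$$\big(1-q(1-r)^k\big)n\le(k+1)np .$$
In the full propagation setting this is $2np$. **On a network of bounded rank, an adaptive planner can exceed $np$ by only a bounded factor.**

The term $pn$ in Theorem 1 comes from areas that never yield to bad news. It disappears when thresholds are moderate and there is no large set of mutually non-adjacent areas.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that $c_v\le C$ for all $v$ and that $G$ has independence number at most $\alpha$. Then every adaptive spreading strategy has at most $\beta n+O(\alpha(C+\log n))$ adopters in expectation. The implied constant depends only on $p$.*

A union bound gives $\beta\le\binom{k+c-1}{c}r^c$, which is $O(p^c)$ for fixed $k$ and $c$. When $\beta<p$ and the error term is $o(n)$, Theorem 2 improves on $np$ even for non-adaptive strategies. For example, full propagation with $C=o(n)$ gives $(r^c+o(1))n$, and $r^c<p$ whenever $c\ge2$ and $p\le0.38$.

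Both leading constants are the best possible, for every choice of $p$, $k$, and $c$.

**Theorem 3.** *Fix $p,k,c$. For every sufficiently large $n$ there is a graph on $n$ areas, with rank and independence number at most $k$, that has the following properties when all $p_v=p$. The graph is complete if $k=1$.*

*(a) For some thresholds that are all at least $c$, an adaptive strategy has at least $(p+q\beta)n-O(\log n)$ adopters in expectation.*

*(b) For some thresholds between $c$ and $O(\log n)$, an adaptive strategy has at least $\beta n-O(\log n)$ adopters in expectation.*

This is tightness in the worst case over societies of a given rank. A particular society may admit fewer adopters. Theorems 1 and 3 also locate the rank at which the bound $np$ breaks down for large thresholds.

**Corollary 1.** *Fix $p$ and $\varepsilon\in(0,1)$, and let $\kappa=(1-2p)/p$. Let $\Lambda(k,c)$ be the limit, as $n\to\infty$, of the largest expected fraction of adopters under the hypotheses of Theorem 1. If $k\le(1-\varepsilon)\kappa c$, then $\Lambda(k,c)\le p+e^{-\Omega(c)}$. If $k\ge(1+\varepsilon)\kappa c$, then $\Lambda(k,c)\to1$ as $c\to\infty$.*

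Lastly, we return to the setting of [6, Theorem 1], where the *type* of an area is its threshold. With one type all strategies are equivalent, so the bound $np$ holds. We determine how the constant grows from $p$ to $2p$ with the number of types. The proof is in Appendix B.

**Theorem 4.** *Fix $p$ and $K\ge2$, and let $\sigma_K=\sum_{i=0}^{K-1}(1-2p)^{-i}$. In the full propagation setting with all $p_v=p$, the maximum expected number of adopters, over societies with at most $K$ distinct thresholds and over adaptive strategies, is*
$$\Big(2p-\frac{p(1-r)}{\sigma_K}+o(1)\Big)n .$$

Since $\sigma_2>2$, two types already allow more than $\frac32np$ adopters for large $n$.

Each result has a mirror image for appealing ideas, obtained by exchanging acceptance and rejection. For instance, if $p_v\ge1-p$ for all $v$, then the bounds of Theorems 1 and 2 apply to the number of areas that reject.

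## 2 Notation and Preliminaries

The graph $G=(V,E)$ is simple and undirected, and thresholds are positive integers. Let $\pi(t)$ be the area scheduled at time $t\in\{1,\dots,n\}$. We write $X_v=1$ if $v$ accepts and $X_v=-1$ if it rejects. The number of adopters is $A$. The *lead* seen by $v$ after $t$ decisions is
$$D_t(v)=\sum_{i\le t:\ \pi(i)v\in E}X_{\pi(i)}.$$
The area $v=\pi(t+1)$ is in one of three states.

- It is *persuaded* if $D_t(v)\ge c_v$. It then accepts.
- It is *dissuaded* if $D_t(v)\le-c_v$. It then rejects.
- It is *free* otherwise. It then accepts with probability $p_v$, independently of the past.

An adaptive strategy chooses $\pi(t+1)$ as a function of the first $t$ decisions. A randomized strategy is a mixture of such strategies, so our upper bounds cover it too. All martingales below refer to the history of decisions.

We need another expression for $\beta$. Consider independent trials with success probability $r$. The first $k+c-1$ trials contain fewer than $c$ successes exactly when fewer than $c$ successes precede the $k$th failure. Thus
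$$1-\beta=(1-r)^k\sum_{j=0}^{c-1}\binom{j+k-1}{j}r^j. \tag{1}$$

Put $\lambda=\sqrt{q/p}>1$ and $\mu=2\sqrt{pq}<1$. For $0\le a\le p$ we have
$$a\lambda+(1-a)\lambda^{-1}\le p\lambda+q\lambda^{-1}=\mu. \tag{2}$$
Let $S_t$ be a random walk from $0$ whose steps are $+1$ with probability $p$ and $-1$ with probability $q$. By the gambler's ruin formula [5, Chapter XIV], it reaches $+1$ with probability $r$. Let $r_L$ be the probability that it does so within $L$ steps. Markov's inequality gives $\Pr(S_t\ge0)\le E(\lambda^{S_t})=\mu^t$. Summing over $t>L$ gives
$$0\le r-r_L\le\frac{\mu^L}{1-\mu}. \tag{3}$$

## 3 A Bound on Adaptive Spread of Unappealing Ideas

In this section we prove Theorem 1. We maintain a space of polynomials that grows after a rejection and shrinks after an acceptance. Its weighted dimension does not decrease in expectation while no area is persuaded. On the other hand, the space must be zero as soon as an unscheduled area sees a lead of $c$.

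Choose a field $\mathbb F$ and a matrix $M$ witnessing $\operatorname{rk}(G)\le k$. Factor it as $M_{uv}=a_u\cdot b_v$ with $a_u,b_v\in\mathbb F^k$. Let $P=\mathbb F[z_1,\dots,z_k]$, and let $P_j$ be the space of homogeneous polynomials of degree $j$. To area $u$ we attach the linear form $\ell_u(z)=a_u\cdot z$.

A finite-dimensional subspace $W\subseteq P$ is *graded* if $W=\bigoplus_j(W\cap P_j)$. Its Hilbert series, evaluated at $r$, is the real number
$$H(W)=\sum_{j\ge0}\dim(W\cap P_j)\,r^j .$$
Since $\dim P_j=\binom{j+k-1}{j}$, we have
$$0\le H(W)\le(1-r)^{-k}. \tag{4}$$
For a linear form $\ell$, define
$$\mathcal N_\ell(W)=W+\ell W,\qquad \mathcal Y_\ell(W)=\{f\in W:\ \ell f\in W\}.$$
Both spaces are graded. For the second, observe that if $f$ and $\ell f$ lie in $W$, then so do all their homogeneous components.

**Lemma 1.** *For every graded $W$, every linear form $\ell$, and every $a\in[0,p]$,*
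$$a\,H(\mathcal Y_\ell(W))+(1-a)\,H(\mathcal N_\ell(W))\ge H(W).$$

*Proof.* If $\ell=0$, both spaces equal $W$. Otherwise multiplication by $\ell$ is injective and raises degrees by one, so it multiplies $H$ by $r$. Moreover, $\ell\,\mathcal Y_\ell(W)=W\cap\ell W$. The dimension formula for a sum of two subspaces, applied in each degree, gives
$$H(W+\ell W)+H(W\cap\ell W)=H(W)+H(\ell W).$$
In other words,
$$H(\mathcal N_\ell(W))+rH(\mathcal Y_\ell(W))=(1+r)H(W).$$
Multiplying by $q=1/(1+r)$ proves the claim for $a=p$, with equality. Since $\mathcal Y_\ell(W)\subseteq\mathcal N_\ell(W)$, decreasing $a$ cannot decrease the left side of the claim. ∎

Let $W^0=P_0\oplus\dots\oplus P_{c-1}$. For $u=\pi(t+1)$, put
$$W^{t+1}=\begin{cases}\mathcal Y_{\ell_u}(W^t)&\text{if }u\text{ accepts},\\ \mathcal N_{\ell_u}(W^t)&\text{if }u\text{ rejects}.\end{cases}$$

**Lemma 2.** *If an area $v$ is still unscheduled after $t$ decisions and $D_t(v)\ge c$, then $W^t=\{0\}$.*

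*Proof.* For $f\in P$, let $\deg_vf$ be the degree in $s$ of the formal polynomial $f(z+sb_v)\in P[s]$, with $\deg_v0=-\infty$. The constant term of this polynomial is $f$, so $\deg_vf\ge0$ whenever $f\ne0$. We also have
$$\deg_vf\le\deg f,\qquad \deg_v(f+g)\le\max(\deg_vf,\deg_vg),\qquad \deg_v(fg)=\deg_vf+\deg_vg.$$
The last identity holds because $P$ is an integral domain. Finally, $\ell_u(z+sb_v)=\ell_u(z)+sM_{uv}$. Hence, for $u\ne v$, we have $\deg_v\ell_u=1$ if $uv\in E$, and $\deg_v\ell_u\le0$ otherwise.

We prove by induction on $t$ that, as long as $v$ is unscheduled,
$$\deg_vf\le c-1-D_t(v)\qquad\text{for all }f\in W^t. \tag{5}$$
This holds for $t=0$. Assume it holds at time $t$, and let $u=\pi(t+1)\ne v$.

**Case 1:** $uv\notin E$. The lead of $v$ does not change. Whatever $u$ decides, $W^{t+1}\subseteq W^t+\ell_uW^t$. Multiplication by $\ell_u$ does not increase $\deg_v$, so (5) is preserved.

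**Case 2:** $uv\in E$ and $u$ rejects. The right side of (5) increases by one. Every element of $W^{t+1}$ has the form $f+\ell_ug$ with $f,g\in W^t$. Its value of $\deg_v$ is at most $c-D_t(v)$, as required.

**Case 3:** $uv\in E$ and $u$ accepts. The right side of (5) decreases by one. If $f\in W^{t+1}$, then $\ell_uf\in W^t$. Therefore $\deg_vf=\deg_v(\ell_uf)-1\le c-2-D_t(v)$, as required.

This proves (5). If $D_t(v)\ge c$, then every $f\in W^t$ has $\deg_vf<0$ and so is zero. ∎

Let $\tau$ be the first time $t$ at which some unscheduled area $v$ has $D_t(v)\ge c$. Put $\tau=\infty$ if there is no such time. If $t<\tau$, then $\pi(t+1)$ is free or dissuaded. Thus
$$\Pr\big(X_{\pi(t+1)}=1\mid\text{the first }t\text{ decisions}\big)\le p\qquad\text{on }\{t<\tau\}. \tag{6}$$

**Lemma 3.** *Under the hypotheses of Theorem 1, $\Pr(\tau<\infty)\le\beta$.*

*Proof.* By (6) and Lemma 1, the sequence $H(W^{\min(t,\tau)})$, $0\le t\le n$, is a submartingale. By Lemma 2, its final value is $0$ if $\tau<\infty$. By (4), its final value is always at most $(1-r)^{-k}$. Hence
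$$H(W^0)\le(1-r)^{-k}\Pr(\tau=\infty).$$
Equation (1) says that $(1-r)^kH(W^0)=1-\beta$, and the lemma follows. ∎

*Proof of Theorem 1.* If some area is persuaded, then $\tau<\infty$. This has probability at most $\beta$ by Lemma 3.

Now fix an area $v$. Whether $v$ is persuaded is determined by the decisions before its turn. Given any such history in which it is not persuaded, $v$ rejects with probability at least $q$. Therefore
$$\Pr(X_v=1)\le1-q(1-\beta)=p+q\beta .$$
Summing over $v$ completes the proof. ∎

The proof does not use symmetry of the network. Theorem 1 therefore holds for directed networks as well, where we require that $M_{uv}\neq0$ exactly when $u$ influences $v$, for $u\ne v$.

## 4 A Stronger Bound for Moderate Thresholds

We next show that, when $\tau=\infty$, an area with many earlier neighbors is almost certainly dissuaded. The adopters then split into a small number of independent sets.

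*Proof of Theorem 2.* Let
$$\Delta=\left\lceil\frac{C\ln\lambda+2\ln n}{\ln(1/\mu)}\right\rceil,\qquad\text{so that}\qquad\lambda^{-C}\mu^{-\Delta}\ge n^2 .$$
Fix an area $v$. Let $m_t(v)$ be the number of its neighbors among $\pi(1),\dots,\pi(t)$, and put
$$Z_t=\lambda^{D_t(v)}\mu^{-m_t(v)} .$$
Stop this process at time $\min(\tau,\pi^{-1}(v))$. By (2) and (6), the stopped process is a nonnegative supermartingale with initial value $1$.

Let $B_v$ be the event that $\tau=\infty$, that $v$ accepts, and that at least $\Delta$ neighbors of $v$ are scheduled before it. On $B_v$, the lead seen by $v$ at its turn exceeds $-C$, so the stopped process ends at a value of at least $n^2$. Markov's inequality gives $\Pr(B_v)\le n^{-2}$. Hence $\Pr(\bigcup_vB_v)\le1/n$.

Suppose that $\tau=\infty$ and no $B_v$ occurs. Then every adopter has fewer than $\Delta$ earlier neighbors. Greedy coloring in the order of the schedule partitions the adopters into at most $\Delta$ independent sets, so $A\le\alpha\Delta$. Together with Lemma 3, this gives
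$$E(A)\le\beta n+1+\alpha\Delta ,$$
which is the stated bound. ∎

## 5 Societies That Attain the Bounds

The planner will run $k+c-1$ small test campaigns, each succeeding with probability nearly $r$. The network is built so that, for any $c$ of the campaigns, some group of areas hears those campaigns and no others.

*Proof of Theorem 3.* Let $h=k+c-1$ and $[h]=\{1,\dots,h\}$. By (3), we can choose a positive integer $L=O(\log n)$ with $r_L\ge r-1/n$.

**The network.** We divide the areas into groups and give each area a vector in $\mathbb R^k$.

- For each $j\in[h]$, the *test group* $T_j$ has $L$ areas, each with vector $(1,j,\dots,j^{k-1})$.
- For each $I\subseteq[h]$ with $|I|=c$, the *relay group* $R_I$ has $hL$ areas. Their vector lists the $k$ coefficients of $g_I(x)=\prod_{j\in[h]\setminus I}(x-j)$, starting with the constant term.
- The *main group* consists of the remaining $m=n-O(\log n)$ areas, each with vector $(1,0,\dots,0)$.

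Two distinct areas are adjacent when their vectors have nonzero inner product. The Gram matrix shows that the rank is at most $k$. An independent set gives pairwise orthogonal nonzero vectors, so it has at most $k$ areas. In particular, the graph is complete when $k=1$.

The inner product between $R_I$ and $T_j$ is $g_I(j)$, so these groups are adjacent exactly when $j\in I$. Every vector has a nonzero first coordinate, so each main area is adjacent to all other areas.

**The thresholds.** Test areas have threshold $hL\ge c$, and relay areas have threshold $c$. For part (a), the main areas have thresholds $c,c+1,\dots,c+m-1$. For part (b), they all have threshold $c$.

**The strategy.** For $j=1,\dots,h$, schedule areas of $T_j$ until their decisions sum to $+1$ or the group is exhausted. Call $j$ *successful* if the sum reaches $+1$. Each of these areas has fewer than $hL$ predecessors and is therefore free. Thus the indices are successful independently, each with probability $r_L$. Let $\beta'$ be the probability that at least $c$ indices are successful. Coupling with $h$ trials of success probability $r$ gives $\beta'\ge\beta-h/n$.

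The strategy continues as follows, with all areas not mentioned scheduled last.

**Case 1:** At least $c$ indices are successful. Choose a set $I$ of $c$ successful indices and schedule $R_I$. Its first area sees a lead of exactly $c$, so by induction all its areas are persuaded. The sum of all decisions is now at least
$$c-(k-1)L+hL\ge c .$$
Schedule the main group in nondecreasing order of threshold. By induction, its $i$th area sees a lead of at least $c+i-1$ and is persuaded. This gives at least $m$ adopters. Hence $E(A)\ge\beta'm\ge\beta n-O(\log n)$, which proves (b).

**Case 2:** Fewer than $c$ indices are successful. We need this case only for (a). Set aside the $hL$ main areas with the smallest thresholds, and schedule the others in increasing order of threshold. The $i$th of them has threshold $c+hL+i-1$ and at most $hL+i-1$ predecessors, so it is free. These areas contribute $p(m-hL)$ adopters in expectation.

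Combining the two cases for (a), we obtain
$$E(A)\ge\beta'm+(1-\beta')p(m-hL)\ge(p+q\beta')m-hL\ge(p+q\beta)n-O(\log n).\qquad∎$$

*Proof of Corollary 1.* Theorems 1 and 3 give $\Lambda(k,c)=p+q\beta$. Let $h=k+c-1$, and note that $\kappa r=1-r$.

If $k\le(1-\varepsilon)\kappa c$, then $hr\le c-\varepsilon(1-r)c$, and in particular $h\le c/r$. Hoeffding's inequality gives $\beta\le\exp(-2r\varepsilon^2(1-r)^2c)$.

If $k\ge(1+\varepsilon)\kappa c$, then $hr\ge c+\varepsilon(1-r)c-1$. For large $c$, Chebyshev's inequality gives $1-\beta\le hr/(hr-c)^2$, which tends to $0$. ∎

## A Examples

**Example 1 (adaptivity exceeds $np$).** Take three mutually adjacent areas with thresholds $1,1,2$ and initial acceptance probability $p$. Schedule an area of threshold $1$ first.

If it accepts, schedule the other area of threshold $1$ and then the area of threshold $2$. Both are persuaded. If it rejects, schedule the area of threshold $2$, which is free. If that area accepts, the last area is free as well. The expected number of adopters is
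$$3p+q(p+p^2)>3p .$$

**Example 2 (networks of small rank).** Real matrices suffice in each of the following cases.

- For a complete graph, the all-ones matrix has rank $1$.
- Suppose that each area $v$ has a set $F_v\subseteq V\setminus\{v\}$ of at most $d$ non-neighbors. Identify the areas with distinct real numbers, and let $M_{uv}=\prod_{w\in F_v}(u-w)$. Each column is a polynomial in $u$ of degree at most $d$, so the rank is at most $d+1$.
- Suppose that areas are adjacent exactly when they share one of $k$ channels. Let $M_{uv}$ count the channels shared by $u$ and $v$. This is a sum of $k$ matrices of rank at most $1$.
- In a complete multipartite graph, let $i(u)$ be the index of the part containing $u$. The matrix $M_{uv}=i(u)-i(v)$ has rank at most $2$. So Theorem 1 gives the bound $3np$, however many parts there are.

## B Full Propagation with a Fixed Number of Types

Here we prove Theorem 4. Put $\delta=1-2p$ and $\sigma_j=\sum_{i=0}^{j-1}\delta^{-i}$, with $\sigma_0=0$. Implied constants depend on $p$ and $K$.

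All unscheduled areas see the same lead. Since all $p_v$ equal $p$, we may generate the process by letting the $i$th free decision be the $i$th step of the walk $S$ from Section 2. Put $w=n^{2/3}$, and let $\mathcal E$ be the event that
$$|S_i+\delta i|\le w\qquad\text{for all }0\le i\le n.$$
Kolmogorov's maximal inequality gives $\Pr(\mathcal E)\ge1-n^{-1/3}$.

### B.1 The Upper Bound

Let the distinct thresholds be $\gamma_1<\dots<\gamma_{K'}$, where $K'\le K$. Let $N_j$ be the number of areas of types $1,\dots,j$, with $N_0=0$. Let $U$ count the persuaded areas and $Q$ the dissuaded areas. Each free area accepts with conditional probability $p$, so
$$E(A)=pn+qE(U)-pE(Q). \tag{7}$$
Let $J\in\{0,\dots,K'\}$ be the largest index such that $\gamma_j\le N_{j-1}+w$ for all $1\le j\le J$. This index depends only on the society.

We first bound $E(U)$. On $\mathcal E$, no area of type greater than $J$ is persuaded. Indeed, the first such area would see a lead of at most $N_J+w<\gamma_{J+1}$. Thus $U\le N_J$ on $\mathcal E$. Theorem 1 with $k=c=1$ gives $\Pr(U>0)\le r$. Hence
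$$E(U)\le rN_J+w. \tag{8}$$

To bound $E(Q)$, consider the event $\mathcal E\cap\{U=0\}$, whose probability is at least $1-r-n^{-1/3}$. Fix $1\le j\le J$, and let $f_j$ be the number of free areas of types $1,\dots,j$. If $f_j\ge1$, the last of them follows at least $f_j-1$ free decisions. As no area is persuaded, it sees a lead of at most $-\delta(f_j-1)+w$. As it is free, this lead exceeds $-\gamma_j$. Therefore
$$\delta f_j\le\gamma_j+w+\delta\le N_{j-1}+3w,$$
and this also holds if $f_j=0$. Since $U=0$, we have $N_j\le f_j+Q$, so
$$N_j\le\delta^{-1}N_{j-1}+Q+3w/\delta .$$
Iterating gives $N_J\le\sigma_K(Q+3w/\delta)$ on this event. It follows that
$$E(Q)\ge\frac{(1-r)N_J}{\sigma_K}-O(w). \tag{9}$$

Substituting (8) and (9) into (7), and using $qr=p$, we obtain
$$E(A)\le pn+\Big(p-\frac{p(1-r)}{\sigma_K}\Big)N_J+O(w).$$
The coefficient of $N_J$ is positive and $N_J\le n$. This proves the upper bound.

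### B.2 The Lower Bound

Let $n$ be large, and put $N_j=\lfloor n\sigma_j/\sigma_K\rfloor$ for $0\le j\le K$. Type $j$ consists of $N_j-N_{j-1}=\Theta(n)$ areas of threshold $N_{j-1}+1$. Let $L=\lceil\sqrt n\,\rceil$ and $y=\lceil n^{3/4}\rceil$.

First schedule areas of type $K$ until the lead is $+1$ or $L$ areas have decided. These areas are free, because $K\ge2$ and so their threshold is $\Theta(n)$. The lead reaches $+1$ with probability $r_L=r-o(1)$.

**Case 1:** The lead reaches $+1$. Schedule the remaining areas in increasing order of type. By induction, the first of them of type $j$ sees a lead of $N_{j-1}+1$, and all of them are persuaded. Thus $A\ge n-L$.

**Case 2:** The lead does not reach $+1$. For $j=2,\dots,K$ in turn, schedule $N_j-N_{j-1}-y$ further areas of type $j$. Enough areas of type $K$ remain because $L\le y$. Leave all other areas to the end.

We claim that on $\mathcal E$ every area in this phase is free. An area of type $j$ in this phase has $i\le L+N_j-N_1-y$ predecessors. The identity $\delta(\sigma_j-1)=\sigma_{j-1}$ gives $\delta(N_j-N_1)\le N_{j-1}+2$. If all its predecessors are free, the lead it sees has absolute value
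$$|S_i|\le\delta i+w\le N_{j-1}+2+w-\delta(y-L)\le N_{j-1}$$
for large $n$. This is below its threshold, and the claim follows by induction.

Thus on $\mathcal E$ the first $i^*=n-N_1-o(n)$ decisions are free. The number of acceptances among them is
$$\frac{i^*+S_{i^*}}2\ge pi^*-\frac w2=p\Big(1-\frac1{\sigma_K}\Big)n-o(n).$$

Combining the two cases, and using $r+(1-r)p=2p$, we conclude that
$$E(A)\ge rn+(1-r)p\Big(1-\frac1{\sigma_K}\Big)n-o(n)=\Big(2p-\frac{p(1-r)}{\sigma_K}-o(1)\Big)n .$$
This completes the proof of Theorem 4. ∎
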